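# The capacity cost of decentralized learning in bipartite queueing systems with transient agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In bipartite queueing systems with long-lived cooperative agents, decentralized learning lengthens queues but does not reduce capacity. We ask whether this remains true when agents leave upon being served. Each agent brings one job, has only a prior on her service rates, and cannot tell an outbid request from a failed service.

We show that efficient decentralized algorithms attain, in the worst case, exactly a $2\ln 2-1\approx 0.386$ fraction of the centralized capacity. Below this fraction, a simple bidding algorithm keeps the backlog nearly linear in the number of servers $K$, in every system. Above it, there are systems where every decentralized algorithm has backlog $\exp(\Omega(K^{1/3}))$, even with a common clock and shared randomness. We also give a two-server system in which decentralization shrinks the stability region itself. Both losses vanish if agents are told whether they were selected.

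## 1 Introduction

In a bipartite queueing system, agents send requests to $K$ servers. Each server selects at most one request per time slot, and the service succeeds with a probability that depends on the agent and the server. Krishnasamy, Sen, Johari, and Shakkottai [KSJS21] studied how a central controller can learn these probabilities. Sentenac, Boursier, and Perchet [SBP21] showed that cooperating agents can stabilize symmetric systems without the controller. Freund, Lykouris, and Weng [FLW22] let each server select the highest bidder, and obtained polynomial queue lengths in asymmetric systems at any positive traffic slackness. In these works, decentralization costs no capacity.

A notable feature of [FLW22] is its weak feedback. An agent who is not served does not know whether she was outbid or whether her service failed. A long-lived agent can work around this, because a success identifies her as the selected agent and lets her collect unbiased samples afterwards. The same paper also allows agents to arrive and depart. Departure times there are fixed by an oblivious adversary, however, and a departing agent's backlog disappears with her.

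Consider instead an agent who comes with a job and stays until it is done, such as a customer looking for a suitable freelancer. She must find a good server before seeing any success. The only evidence available to her is failure, and congestion makes that evidence unreliable. This raises the following question.

> *How much of the centralized capacity can be used by cooperating agents who leave when they are served?*

We determine the answer for efficient algorithms. It is $\theta:=2\ln 2-1$.

### 1.1 Our contributions

We normalize the load so that the centralized capacity is $1$ (Section 2).

**An algorithm for every load below $\theta$.** In our algorithm (Section 3), each agent draws one bid $q\in(0,1)$ and keeps it for life. The bid distribution is chosen so that a request with bid $q$ is selected with probability at least $q$, outside a rare event. The agent follows a centralized search plan, but revisits its earlier steps on a schedule tuned to $q$. At load $(1-\varepsilon)\theta$, the time-averaged backlog is $\tilde O(K/\varepsilon^3)$ (Theorem 1).

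**A matching lower bound.** At any fixed load above $\theta$, there are systems in which the backlog of every decentralized algorithm grows linearly for $\exp(\Omega(K^{1/3}))$ time slots (Theorem 2). The difficulty is that an algorithm may correlate selections across servers and over time. Our proof (Section 4) bounds the true system from below by one with independent lifetimes, in a way that does not accumulate error. If servers select a uniformly random request instead, the same bound applies already below load $1/3$ (Proposition 2). Bids therefore strictly increase the load that can be served efficiently.

**A loss of stability with two servers.** Some capacity is lost even if arbitrarily long queues are acceptable. In Section 5 we give a two-server system that is centrally stabilizable at every arrival rate below $1$, but that no decentralized algorithm stabilizes at rate $0.98$ (Theorem 3).

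### 1.2 Related work

**Decentralized learning in queues.** We take the selection rule, the feedback model, and the use of synchronized epochs from [FLW22]. That paper lists departures that are correlated with service as an open direction, without raising the possibility of a capacity loss. Gaitonde and Tardos [GT23] show that selfish no-regret agents may need twice the centralized capacity. Our loss is informational and applies to all cooperative protocols.

**Matching with uncertain types.** Shah, Gulikers, Massoulié, and Vojnović [SGMV17] characterize the centralized stability region when failed attempts reveal information about a task. Our notion of load is a discrete-time version of their flow conditions. Johari, Kamble, and Kanoria [JKK21] study a related reward objective. In both works, the decision maker knows which attempts took place.

**Search with unreliable inspections.** Search with overlooking is classical [Mat64]; see [BGMP20] for a version with travel costs. Closest to our single-agent calculations, Fraigniaud, Korman, and Rodeh [FKR16] show that $k$ non-coordinating searchers retain a fraction $\frac14(1+1/k)^2$ of the coordinated speed; see also [KR17]. Our factor $(1+\sqrt{1-q})^2$ tends to their limiting factor $4$ as $q\to0$. Our hard prior uses the inverse-square weighting from their lower bound. In our setting the overlook probabilities are not given, but are produced by the other agents' searches.

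**Contention resolution.** Goldberg, Jerrum, Kannan, and Paterson [GJKP04] bound the capacity of a collision channel whose users observe only their own successes. There, a collision destroys the slot. Under the highest-bid rule it does not, and the loss comes from learning.

## 2 Preliminaries

**Queueing system with transient agents.** There are $K$ servers. At the start of each slot $t=1,2,\ldots$, an independent $\mathrm{Poisson}(\lambda)$ number of agents arrives. Each has one job, an observed signal from a finite set, and a hidden vector of service rates $\boldsymbol\mu\in[0,1]^K$. The pairs of signal and rates are i.i.d. from a known distribution. We assume that $\max_j\mu_j\ge\delta>0$ almost surely. The system starts empty.

**Server selection rule.** In each slot, an agent may send one request, with a real bid, to one server. Each server selects its highest bid. Ties are broken uniformly at random: every request receives an independent uniform tie-breaker, and its *priority* is the pair (bid, tie-breaker), ordered lexicographically. A request selected by server $j$ succeeds with probability $\mu_j$, and then the agent leaves. Agents observe only their own successes.

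**Objective.** In a *decentralized algorithm*, an agent's action may depend on the system parameters, the current time, her arrival time, her signal, and private and shared random seeds. She has nothing else to condition on, since all her requests so far were unsuccessful. Our algorithm does not use the shared seed.

Let $N(t)$ be the number of agents present at the end of slot $t$, and let
$$\mathrm{Obj}(T)=\frac1T\sum_{t=1}^T\mathbb E[N(t)].$$
An algorithm is *stable* if $\sup_T\mathrm{Obj}(T)<\infty$. As in [FLW22], it is *efficient* if this bound is polynomial in the size of the system, here $K$ and $1/\delta$.

**Load of the queueing system.** A centralized algorithm sees all signals and outcomes, but not the hidden rates. Its capacity is described as follows.

**Definition 1.** A *plan* assigns to each signal a distribution over server sequences $j_1,j_2,\ldots$. Let $\tau$ be the index of the first success when an agent is tried at these servers in order. Set
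$$\rho_j=\lambda\,\mathbb E\big[\#\{k\le\tau:j_k=j\}\big].$$
The *load of the plan* is $\max_j\rho_j$. The *load of the system*, $\rho$, is the infimum of this quantity over plans.

We treat a plan as an input and do not study how to compute it. The next proposition (proof in Appendix A) shows that load $1$ is the right benchmark.

**Proposition 1.**

(a) Every centralized algorithm satisfies $\mathbb E[N(T)]\ge\delta(\rho-1)T$.

(b) Suppose that agents also observe whether they were selected. Given a plan of load at most $1-\varepsilon$, they can decentrally achieve $\mathrm{Obj}(T)=\tilde O(K/\varepsilon^3)$.

**Remark 1.** There is also no loss if the signal reveals $\boldsymbol\mu$. Suppose a plan of finite load tries such an agent $x_j$ times at server $j$ in expectation. Then $\sum_j\mu_jx_j=1$. She can instead pick server $j$ with probability $\mu_jx_j$ and request it until she is served. Each server becomes a work-conserving queue with load $\rho_j$.

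**The constant $\theta$.** Both of our main bounds use the function
$$\phi(q)=\frac{1-\sqrt{1-q}}{1+\sqrt{1-q}}=\frac{q}{(1+\sqrt{1-q})^2}.$$
Substituting $s=\sqrt{1-q}$ gives
$$\int_0^\infty\phi(e^{-z})\,dz=\int_0^1\frac{\phi(q)}q\,dq=\int_0^1\frac{2s}{(1+s)^2}\,ds=\theta.\tag{1}$$

**Probabilistic tools.** Besides standard concentration bounds, we use three facts. Let $\Pi$ be a Poisson process with finite intensity $\nu$.

- *Mecke's formula* [LP17]. For $f\ge0$, we have $\mathbb E\sum_{x\in\Pi}f(x,\Pi)=\int\mathbb E f(x,\Pi\cup\{x\})\,\nu(dx)$.
- *Harris's inequality* [LP17]. If the events $E_1,\ldots,E_n$ are preserved by adding points to $\Pi$, then $\Pr(\bigcap_kE_k)\ge\prod_k\Pr(E_k)$.
- *Finner's inequality* [Fin92]. Let $f_1,\ldots,f_n\ge0$ be functions of independent random variables, each of which is an argument of at most $r$ of the functions. Then $\mathbb E\prod_kf_k\le\prod_k(\mathbb Ef_k^r)^{1/r}$.

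## 3 Efficient decentralization below the threshold

### 3.1 Algorithmic crux: Bids that predict their own selection probability

Fix an agent's signal and her server sequence. Let $F_k$ be the conditional probability that $\tau\ge k$. For a plan of finite load, $F_k\to0$ almost surely.

The agent cannot know whether step $k$ took place, so she must repeat it. For $q\in(0,1)$, give copy $g=0,1,\ldots$ of each step $k$ with $F_k>0$ the score
$$F_k\,(1-q)^{g/2}.$$
The *$q$-schedule* lists the pairs $(k,g)$ in nonincreasing order of score, breaking ties by $k$. Only finitely many scores exceed any positive number, so every pair appears in the list.

Given $\varepsilon\in(0,1)$ and a sufficiently large absolute constant $C$, set
$$\beta=\frac\varepsilon{12},\quad \ell=\ln\frac1\beta,\quad L=\Big\lceil\frac C{\varepsilon^3}\ln\frac{2K}{\delta\varepsilon}\Big\rceil,\quad B=KL\ell+2,\quad H=\Big\lceil\frac{2KB}\delta\Big\rceil .$$
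A *round* consists of $L$ search slots followed by one clean-up slot. An *epoch* consists of $H$ rounds.

> **Algorithm 1: Square-Root Bidding (SRB).** Each agent runs the following until she is served.
>
> 1. Draw $j_1,j_2,\ldots$ from the plan. Independently draw $q\in[\beta,1-\beta]$ with density proportional to $\phi(q)/q$. Wait for the next round to begin.
> 2. *Search.* In this round and each later round of the same epoch, take the next pair $(k,g)$ of the $q$-schedule. Request $j_k$ with bid $q$ in one uniformly random search slot.
> 3. *Clean up.* From the next epoch on, request a uniformly random server with bid $q$ in every clean-up slot.

### 3.2 Main result for SRB and proof

**Theorem 1.** If all agents follow SRB with a plan of load at most $(1-\varepsilon)\theta$, then for every $T\ge1$,
$$\mathrm{Obj}(T)=O\Big(\frac K{\varepsilon^3}\,\ln\frac2\varepsilon\,\ln\frac{2K}{\delta\varepsilon}\Big).$$

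The analysis compares each agent with an *ideal run*, in which she follows her $q$-schedule until success and each request is selected independently with probability $q$. The first lemma (proof in Section 3.3) bounds the traffic generated by such a run.

**Lemma 1.** Given the signal, the server sequence, and $q$, the ideal run requests at most $F_k/\phi(q)$ copies of step $k$ in expectation.

The bid density cancels the factor $1/\phi(q)$. As a result, the ideal traffic above bid $q$ is less than $\ln(1/q)$ per server and search slot, which leaves more than a $q$ fraction of the slots free. This leads to the second lemma (proof in Section 3.4).

**Lemma 2.** In each epoch, with probability at least $1-(KLH)^{-4}$, at most $KL\ell$ agents search in every round.

*Proof of Theorem 1.* Since $\tau\ge1$, we have $\lambda\le\sum_j\rho_j\le\theta K$. The number $Y$ of agents who start searching in a given epoch is therefore Poisson with mean at most $KLH$, so $\mathbb E[Y^4]\le15(KLH)^4$. Let $X$ be the number of agents who search in a given round. On the failure event of Lemma 2 we still have $X\le Y$. By Cauchy–Schwarz,
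$$\sqrt{\mathbb E[X^2]}\le KL\ell+15^{1/4}\le B.\tag{2}$$

Let $W_e$ be the number of agents in clean-up at the start of epoch $e$, so that $W_1=0$. Let $X_e$ be the number who search in the last round of that epoch. Searching and clean-up use different slots, so $X_e$ is independent of $W_e$.

In a clean-up slot with at least one request, the highest bidder overall is selected. She succeeds with probability at least $\delta/K$, conditionally on the past and on all hidden rates. Hence we can couple the system so that
$$W_{e+1}\le(W_e-D_e)^++X_e,$$
where $D_e\sim\mathrm{Bin}(H,\delta/K)$ is independent of $W_e$ and has mean in $[2B,2B+1]$. Squaring and using (2),
$$\mathbb E[W_{e+1}^2]-\mathbb E[W_e^2]\le\mathbb E[D_e^2+X_e^2]-2\,\mathbb E[W_e]\,\mathbb E[D_e-X_e]\le O(B^2)-2B\,\mathbb E[W_e].$$
Summing shows that the average of $\mathbb E[W_e]$ over any initial sequence of epochs is $O(B)$.

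During epoch $e$, every agent present is counted in $W_e$, searches in the current round, or arrived in the current round. The last two groups have expected sizes at most $B$ and $KL$. If $T$ lies in the first epoch, the first group is empty. Otherwise, rounding $T$ up to a whole number of epochs at most doubles it. Thus $\mathrm{Obj}(T)=O(B)$. ∎

### 3.3 Bounding the number of repetitions (Lemma 1)

*Proof of Lemma 1.* Write $s=\sqrt{1-q}$, and draw the selection and service outcomes of all copies in advance. Let $G_k$ be the first selected copy of step $k$. Let $\tau$ be the first $k$ for which copy $G_k$ succeeds. Then $\Pr(\tau\ge k)=F_k$. Moreover, $G=G_\tau$ is independent of $\tau$, with $\Pr(G=g)=qs^{2g}$.

The run ends no later than the pair $(\tau,G)$. It therefore requests $(k,g)$ only if $F_\tau s^G\le F_ks^g$.

For $y>0$, the event $\{F_\tau\le y\}$ equals $\{\tau\ge k_y\}$, where $k_y$ is the first index with $F_{k_y}\le y$. Its probability is thus at most $y$. It follows that $(k,g)$ is requested with probability at most
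$$F_ks^g\,\mathbb E[s^{-G}]=F_ks^g\frac q{1-s}=F_ks^g(1+s).$$
Summing over $g$ gives $F_k(1+s)/(1-s)=F_k/\phi(q)$. ∎

### 3.4 Coupling an epoch with ideal runs (Lemma 2)

*Proof of Lemma 2.* Attach to each scheduled request an independent uniform variable $V\in(0,1)$ and a service coin. In the ideal run, the request is selected when $V\le q$.

To generate the real system, fix a round and a server, and process the agents who request that server in decreasing order of bid. Let $f$ be the fraction of search slots not chosen by earlier agents. The current agent chooses a uniform free slot if $V\le f$, and a uniform occupied slot otherwise. Given the real history before the round, these slot choices are independent and uniform, as required. The agent is selected exactly when $V\le f$. Both runs use the same service coins.

**Ideal traffic.** Since $\phi(q)/q\le1$ and $\theta>1/3$, the normalizing constant $Z$ of the bid density satisfies $Z\ge\theta-2\beta\ge(1-\varepsilon/2)\theta$. Hence $\rho_j/Z\le1-\varepsilon/2$, and so $(L+1)\rho_j/Z\le L$.

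Fix a round and a server $j$. For $x\ge\beta$, let $M(x)$ count the ideal requests in that round to $j$ with bid at least $e^{-x}$, among agents who started in this epoch. Ideal runs are independent, so $M(x)$ is Poisson. Summing over starting rounds and applying Lemma 1,
$$\mathbb E[M(x)]\le(L+1)\int_\beta^{1-\beta}\mathbf 1\{q\ge e^{-x}\}\,\frac{\phi(q)}{qZ}\cdot\frac{\rho_j}{\phi(q)}\,dq\le L(x-\beta).$$
Consider the multiples $x$ of $\beta/4$ in $[\beta,\ell+\beta/4]$. There are at most $L\ell$ of them. For each, the Poisson tail bound shows that
$$M(x)\le L(x-3\beta/4)\tag{3}$$
fails with probability at most $\exp(-L\beta^2/(32\ell))\le\exp(-L\beta^3/64)$.

**Free slots.** Let $f_n$ be the free fraction after $n\le L\ell$ real agents have chosen their slots. Its conditional mean is $(1-1/L)^n\ge e^{-n/L-\beta/4}\ge0.9\beta$. Indicators of empty bins are negatively associated, so Chernoff bounds apply to them [DR98]. Since $1-e^{-\beta/4}\ge\beta/5$, the inequality
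$$f_n\ge e^{-n/L-\beta/2}\tag{4}$$
fails with probability at most $\exp(-L\beta^3/64)$.

**Induction over rounds.** By a union bound, (3) and (4) hold throughout the epoch except with probability $2HKL\ell\exp(-L\beta^3/64)$. This is at most $(KLH)^{-4}$ when $C$ is large. Assume that they hold.

We claim that every agent who really searches in a round also makes that request in her ideal run. This is true in the first round. Suppose it is true in some round, and consider an agent with bid $q=e^{-x}$. By (3) at the next grid point, at most $L(x-\beta/2)$ agents precede her. By (4), she sees $f\ge e^{-x}=q$. She therefore succeeds whenever her ideal run does, which proves the claim for the next round.

Finally, (3) at the last grid point bounds the number of searchers at each server by $L\ell$. ∎

## 4 Superpolynomial backlog above the threshold

### 4.1 The hard system and its independent counterpart

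Fix $\gamma\in(0,1]$, and choose an integer $A\ge8$ such that
$$\Big(1-\frac1A\Big)^2\frac{(\ln A-2)^2}{\ln A\,\ln(2A)}\ge\frac1{1+\gamma/2}.\tag{5}$$
Throughout this section, $K$ is sufficiently large in terms of $\gamma$. Set
$$r=\big\lfloor(K/(8A^2))^{1/3}\big\rfloor,\qquad m=r^2,\qquad n=(A-1)m.$$

An agent's signal is a uniformly random ordered *list* of $n$ distinct servers. One server has rate $1$ for her, and all others have rate $0$. The good server is the $k$-th on her list with probability
$$p_k=\frac A{A-1}\cdot\frac m{(m+k-1)(m+k)},\qquad k=1,\ldots,n.$$
These probabilities sum to $1$. Consider the plan that tries the list in order. Since $\ln A-1\le\sum_{k\le n}1/(m+k)\le\ln A$, we have
$$\max_kp_k\le\frac2m,\qquad\sum_k\sqrt{p_k}\ge\sqrt m\,(\ln A-1),\qquad\mathbb E[\tau]\le\frac{m\ln A}{1-1/A}.\tag{6}$$
Set $\lambda=(1+\gamma)\theta K/\mathbb E[\tau]$. By symmetry, the plan has load $(1+\gamma)\theta$. Also, $1\le\lambda\le K$.

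**Scripts.** Fix a decentralized algorithm and condition on its shared seed. Consider any window of $T$ consecutive slots, relabeled $1,\ldots,T$. An agent's *script* consists of her arrival time, her list, and the requests and priorities she would submit during the window if she were never served. Given the list, the script is independent of her good server.

The scripts of agents arriving in the window form a Poisson process whose intensity $\nu$ has total mass $\lambda T$. Call a request *relevant* if it goes to a server on the agent's list. Write $y\succ_tx$ if scripts $x$ and $y$ make relevant requests to the same server in slot $t$, and $y$ has the higher priority.

**The independent counterpart.** We define three deterministic functions by recursion on $t$. Let $\mathcal T_{x,k}(t)$ be the set of slots before $t$ in which script $x$ requests the $k$-th server on its list. Set
$$S_x(t)=\sum_kp_k\prod_{t'\in\mathcal T_{x,k}(t)}\big(1-q_x(t')\big),$$
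$$w_x(t)=\Big(1-\frac1A\Big)S_x(t)\,\mathbf 1\{S_x(t)\ge1/A\},$$
$$q_x(t)=\exp\Big(-\int w_y(t)\,\mathbf 1\{y\succ_tx\}\,\nu(dy)\Big).$$
If $x$ makes no relevant request in slot $t$, we instead set $q_x(t)=0$.

Here $S_x(t)$ would be the probability of remaining unserved if selections were independent with probabilities $q_x$. The function $w_x$ deliberately underestimates it.

### 4.2 Main lower bound and proof

**Theorem 2.** For every $\gamma\in(0,1]$ there is $c>0$ such that the following holds for all sufficiently large $K$. The system above has $\delta=1$ and a plan of load $(1+\gamma)\theta$, yet every decentralized algorithm satisfies
$$\mathbb E[N(t)]\ge c\lambda\min\big\{t,\exp(cK^{1/3})\big\}\qquad\text{for all }t\ge1.$$

The proof charges $w_x(t)\phi(q_x(t))$ to script $x$ in slot $t$. The next two lemmas (proofs in Section 4.3) show that completing most of a search is expensive, while the total charge is limited.

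**Lemma 3.** If $S_x(T+1)<1/A$, then $\displaystyle\sum_{t\le T}w_x(t)\phi(q_x(t))\ge\frac{\mathbb E[\tau]}{1+\gamma/2}$.

**Lemma 4.** It holds that $\displaystyle\int\sum_{t\le T}w_x(t)\phi(q_x(t))\,\nu(dx)\le\theta KT$.

The last lemma (proof in Section 4.4) transfers these bounds to the real system. Let $d=1/(2A^2)$.

**Lemma 5.** If $T\le\exp(d^2r/4)$, then the expected number of agents present at the end of the window is at least
$$\int w_x(T+1)\,\nu(dx)-o(\lambda T).$$
The error term is as $K\to\infty$, uniformly over algorithms, seeds, and windows.

*Proof of Theorem 2.* Take the window of length $T=\min\{t,\lfloor\exp(d^2r/4)\rfloor\}$ that ends at $t$. By Lemmas 3 and 4, the scripts with $S_x(T+1)<1/A$ have total mass at most
$$\frac{(1+\gamma/2)\theta KT}{\mathbb E[\tau]}=\frac{1+\gamma/2}{1+\gamma}\,\lambda T\le\Big(1-\frac\gamma4\Big)\lambda T.$$
Every other script has $w_x(T+1)\ge1/(2A)$. By Lemma 5, the expected backlog is at least $\gamma\lambda T/(16A)$ for large $K$. The theorem follows by averaging over the shared seed and recalling that $r=\Theta(K^{1/3})$. ∎

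### 4.3 Bounding the charges (Lemmas 3 and 4)

*Proof of Lemma 3.* We drop the subscript $x$. Let $u_k(t)$ be the product in the definition of $S(t)$, and consider the potential
$$\Psi(t)=\sum_k\sqrt{p_ku_k(t)}.$$
A request to the $k$-th server lowers $S$ by $p_ku_kq$, and lowers $\Psi$ by $\sqrt{p_ku_k}\,(1-\sqrt{1-q})$. Since $q\phi(q)=(1-\sqrt{1-q})^2$, every slot satisfies
$$\Psi(t)-\Psi(t+1)=\sqrt{\phi(q(t))\,\big(S(t)-S(t+1)\big)}.\tag{7}$$

Let $t^*$ be the first time with $S(t^*)<1/A$. One slot lowers $S$ by at most $2/m$, so $S(t^*)\ge1/(2A)$. Also, $\Psi(t^*)\le\sqrt{nS(t^*)}\le\sqrt m$. By (6), the potential has therefore dropped by at least $\sqrt m\,(\ln A-2)$. Summing (7) and applying Cauchy–Schwarz,
$$m(\ln A-2)^2\le\Big(\sum_{t<t^*}S(t)\phi(q(t))\Big)\Big(\sum_{t<t^*}\frac{S(t)-S(t+1)}{S(t)}\Big).$$
The second factor is at most $\ln(1/S(t^*))\le\ln(2A)$. For $t<t^*$ we have $w(t)=(1-1/A)S(t)$. The claim now follows from (5) and (6). ∎

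*Proof of Lemma 4.* Fix a server and a slot $t$. Restrict the measure $w_x(t)\,\nu(dx)$ to scripts that make a relevant request there, and let $\Lambda$ be its total mass. Because of the tie-breakers, priorities have no atoms under this measure. Hence the mass $z$ ranked above a script is distributed as Lebesgue measure on $[0,\Lambda]$.

Since $q_x(t)=e^{-z}$, this server and slot contribute $\int_0^\Lambda\phi(e^{-z})\,dz$, which is at most $\theta$ by (1). There are $KT$ such pairs. ∎

### 4.4 Comparing the real system with its counterpart (Lemma 5)

*Proof of Lemma 5.* We proceed in four steps.

**Regenerating the departures.** For an agent $i$ arriving in the window, let $R_i(t)$ be the total prior probability of the servers that have not selected her before slot $t$. Give her an independent uniform mark $U_i\in(0,1)$, and let her leave as soon as $R_i$ falls to $U_i$ or below.

This does not change the law of the system. To see this, condition on all scripts and on the history of selections and successes. In the original system, the good servers of the unserved agents are independent, each drawn from the prior restricted to the untried servers. In the new system, their marks are independent and uniform on $(0,R_i(t))$. In both, a selection at an untried list position $k$ succeeds with probability $p_k/R_i(t)$, independently across agents, and all other selections fail.

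Let $\Pi$ be the Poisson process of pairs (script, mark). Call a point $(y,U)$ *active* at time $t$ if $U<w_y(t)$. This property does not depend on the other points.

**Blocking by active points.** Fix a script $x$ and a time $t\le T+1$. Let $I_k$ indicate that, for every $t'\in\mathcal T_{x,k}(t)$, some point $(y,U)$ active at $t'$ satisfies $y\succ_{t'}x$. Set
$$\tilde R_x(t)=\sum_kp_kI_k.$$
For a single $t'$, such a point exists with probability $1-q_x(t')$, and this event is preserved by adding points. Harris's inequality gives $\mathbb E[\tilde R_x(t)]\ge S_x(t)$.

**Concentration.** A uniform list shares at least $r$ servers with the list of $x$ with probability at most
$$\binom nr\Big(\frac nK\Big)^r\le\Big(\frac{en^2}{rK}\Big)^r\le e^{-r}.$$
Delete the points with such lists, and let $R'=\sum_kp_kI_k'$ be the resulting value of $\tilde R_x(t)$. Then $R'\le\tilde R_x(t)$, and
$$\mathbb E[R']\ge S_x(t)-\lambda Te^{-r}\ge S_x(t)-d.$$

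Partition the remaining points according to the intersection of their list with that of $x$. The parts are independent Poisson processes, and each affects fewer than $r$ of the indicators $I'_k$. These indicators thus form a read-$r$ family in the sense of [GLSS15]. By Finner's inequality and Hoeffding's lemma, for every $h>0$,
$$\mathbb E\big[e^{-h(R'-\mathbb ER')}\big]\le\exp\Big(\frac{rh^2}8\sum_kp_k^2\Big)\le\exp\Big(\frac{h^2}{4r}\Big).$$
Taking $h=2dr$ gives $\Pr(R'\le\mathbb E[R']-d)\le e^{-d^2r}$. Either $w_x(t)=0$ or $w_x(t)\le S_x(t)-2d$. In both cases,
$$\Pr\big(\tilde R_x(t)<w_x(t)\big)\le e^{-d^2r}.\tag{8}$$

Let $\mathcal G$ be the event that $\tilde R_x(t)\ge w_x(t)$ for every script $x$ in $\Pi$ and every $t\le T+1$. A point never blocks itself, so Mecke's formula and (8) give
$$\Pr(\mathcal G^c)\le\lambda T(T+1)e^{-d^2r}=o(1).$$

**Induction over slots.** We claim that, on $\mathcal G$, every agent active at $t$ is unserved at the start of slot $t$. Suppose this holds at all earlier times. Consider an agent $i$ with script $x$ who is active at $t$.

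If $I_k=1$, then each of her earlier requests to her $k$-th server was outranked by an agent who was really present. That server has therefore not selected her. This remains true in the presence of irrelevant requests and of agents who arrived before the window. Consequently,
$$R_i(t)\ge\tilde R_x(t)\ge w_x(t)>U_i,$$
which proves the claim.

The expected number of points active at $T+1$ is $\int w_x(T+1)\,\nu(dx)$. The contribution of $\mathcal G^c$ to this expectation is at most $\sqrt{\mathbb E[|\Pi|^2]\Pr(\mathcal G^c)}=o(\lambda T)$. ∎

### 4.5 Extensions to several jobs and to random selection

The proof uses an agent's behavior only until her first success. Theorem 2 therefore continues to hold if agents remain afterwards, whether to submit more jobs or to send the null requests allowed in [FLW22]. In the hard system $\mathbb E[\tau]=\Theta(K^{2/3})$, and each additional job needs one trial. Giving every agent $o(K^{2/3})$ jobs thus changes the load only by a factor $1+o(1)$.

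The proof also separates the highest-bid rule from random selection. Define
$$\theta_{\rm rand}=\sup_{z>0}\ z\,\phi\Big(\frac{1-e^{-z}}z\Big)=\sup_{z>0}\frac{1-e^{-z}}{\big(1+\sqrt{1-(1-e^{-z})/z}\big)^2}.$$

**Proposition 2.** If servers select a uniformly random request, then Theorem 2 holds with $\theta_{\rm rand}$ in place of $\theta$. Moreover, $\theta_{\rm rand}<1/3<\theta$.

*Proof.* Random selection is the case in which all bids are equal. For a relevant request, redefine $q_x(t)=(1-e^{-\Lambda})/\Lambda$, where $\Lambda$ is the mass from the proof of Lemma 4. We take $q_x(t)=1$ if $\Lambda=0$. This averages the former expression over the request's own tie-breaker, and now $S$, $w$, and $q$ do not depend on tie-breakers.

Lemma 3 is unchanged. In Lemma 4, each server and slot contributes $\Lambda\phi((1-e^{-\Lambda})/\Lambda)\le\theta_{\rm rand}$.

In Lemma 5, treat the tie-breakers of $x$ as random. Applying Harris's inequality conditionally on them and then averaging gives $\mathbb E[\tilde R_x(t)]\ge S_x(t)$, because they are independent across slots. Each of them affects at most one indicator $I_k'$. Hence (8) holds on average over them, which is all that Mecke's formula requires.

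Finally, the numerator and the denominator in the last expression for $\theta_{\rm rand}$ both increase with $z$. Bounding them at the endpoints of $(0,0.4]$, $[0.4,1]$, $[1,1.9]$, and $[1.9,\infty)$ gives a ratio below $0.33$ on each interval. ∎

## 5 Loss of stability with two servers

Theorem 2 leaves open whether very long queues could restore full capacity. We now show that they cannot in general.

There are two servers and no signals. An agent is *easy*, with rates $(1,\frac12)$, or *hard*, with rates $(0,\frac12)$, each with probability $\frac12$. The plan that tries server 1 once and then server 2 forever has load $\lambda$. By Proposition 1, the system is centrally stabilizable for every $\lambda<1$.

### 5.1 Main result for two servers and proof

**Theorem 3.** In this system, every decentralized algorithm satisfies
$$\mathbb E[N(T)]\ge\frac{267\lambda-260}{324}\,T\qquad\text{for all }T\ge1.$$
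In particular, none is stable for $\lambda>260/267\approx0.974$.

Fix $T$ and the shared seed. For each hard agent $i$ who arrives by $T$, let $X_i$ count her selections by server 1 up to time $T$. Let
$$a=\mathbb E\big[\#\{i:X_i\ge1\}\big],\qquad u=\mathbb E\big[\#\{i:X_i=0\}\big]=\frac{\lambda T}2-a.$$
Operating near capacity requires $X_i=1$ for almost all hard agents. The following lemma (proof in Section 5.2) rules this out.

**Lemma 6.** It holds that $\mathbb E\sum_i|X_i-1|\ge\frac3{16}(a-u)-\frac T{48}$.

*Proof of Theorem 3.* An agent's type has no effect on the system until server 1 first selects her. By Mecke's formula, $a$ is therefore also the expected number of easy agents served by server 1.

Server 1 has $T$ slots, so $2a+\mathbb E\sum_i(X_i-1)^+\le T$. With Lemma 6, this gives
$$\frac3{16}(a-u)-\frac T{48}\le u+T-2a.$$
Substituting $u=\lambda T/2-a$ yields $a\le(57\lambda+98)T/324$. Server 2 serves at most $T/2$ agents in expectation. Hence $\mathbb E[N(T)]\ge\lambda T-a-T/2$, which gives the stated bound. ∎

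### 5.2 Selections that leave no trace (Lemma 6)

*Proof of Lemma 6.* Define scripts as in Section 4.1. The scripts of easy and of hard agents are independent Poisson processes with the same intensity. We reveal them gradually, keeping a record and a set of *unexplored* scripts, which initially contains all scripts.

In slot $t$, the *candidates* at a server are the unexplored scripts that request it and outrank every revealed agent who is present and requests it. We scan the candidates in decreasing order of priority. Scanned scripts become explored for both types.

- At server 2, scan until the first agent is found or the candidates are exhausted. Reveal that agent, if there is one, with her script and type. Record the service outcome of the selected agent.
- At server 1, scan until the first *hard* agent is found or the candidates are exhausted. Reveal that agent, if there is one. If one is found and at most one easy agent lies in the scanned part, call the slot *hidden*, and record nothing more about the easy agents. Otherwise, reveal all easy agents in the scanned part.

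In a hidden slot, either the one easy agent is selected and leaves, or the hard agent is selected and fails. The agents who remain are the same in both cases.

Three properties follow by induction. The record determines which revealed agents are present. No agent with an unexplored script has ever been selected. Given the record, the agents with unexplored scripts form Poisson processes with the original intensities on that set. The last property holds because each scan stops a one-dimensional Poisson process at its first point, within a set determined by the earlier record.

At server 1, define the *depth* $v$ of a candidate as the intensity of hard candidates above it. Let $z_t$ be the total intensity of hard candidates in slot $t$. Given the earlier record, the scan finds a hard agent with probability $y_t=1-e^{-z_t}$. The number of easy agents above depth $v$ is $\mathrm{Poisson}(v)$. Hence a hidden slot with its hard agent at depth $v$ occurs with density $e^{-2v}(1+v)$ on $[0,z_t]$.

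The rest of the record does not depend on which of the two cases occurred in a hidden slot. Given the entire record, its hard agent $i$ was therefore selected in that slot with probability $1/(1+v)$. All her other selections are determined by the record, since she cannot be selected by server 1 in any other hidden slot. Thus $X_i$ takes two consecutive integer values, with conditional probabilities $v/(1+v)$ and $1/(1+v)$. At least one of these values differs from $1$, so
$$\mathbb E\big[|X_i-1|\ \big|\ \text{record}\big]\ge\frac{\min\{1,v\}}{1+v}\ge\frac{1-e^{-v}}{1+v}.$$

Different hidden slots involve different hard agents. Summing over them,
$$\mathbb E\sum_i|X_i-1|\ge\mathbb E\sum_{t\le T}\int_0^{z_t}e^{-2v}(1-e^{-v})\,dv=\mathbb E\sum_{t\le T}\Big(\frac{y_t^2}2-\frac{y_t^3}3\Big)\ge\frac3{16}\,\mathbb E\sum_{t\le T}y_t-\frac T{48}.$$
The last step uses the identity $\frac{y^2}2-\frac{y^3}3-\frac{3y}{16}+\frac1{48}=\frac13(1-y)(y-\frac14)^2$.

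It remains to show that $\mathbb E\sum_ty_t\ge a-u$. A hard agent with $X_i\ge1$ is revealed either at server 1, or at server 2 in a slot where her service fails. The first group has expected size $\mathbb E\sum_ty_t$. A hard agent revealed at server 2 is being selected for the first time, and with probability $\frac12$ she leaves at once with $X_i=0$. The second group therefore has expected size at most $u$. ∎

## 6 Conclusions

When agents leave upon service, the inability to distinguish rejection from failure costs capacity. For efficient algorithms, the worst-case fraction that remains is exactly $2\ln2-1$. Telling agents whether they were selected recovers all of the loss. Several questions remain.

- If only stability is required, our results place the worst-case fraction between $2\ln2-1$ and $260/267$. We do not know its value.
- Our algorithm treats agents with one job. It would be interesting to determine how the fraction changes as the number of jobs per agent grows beyond the range covered in Section 4.5.
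- SRB uses a common clock, and we have not optimized its dependence on $\varepsilon$. We do not know whether the same threshold is attainable without a clock.

## References

[BGMP20] A. Bonato, K. Georgiou, C. MacRury, and P. Prałat. Probabilistically faulty searching on a half-line. arXiv:2002.07797, 2020.

[DR98] D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 1998.

[Fin92] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4):1893–1901, 1992.

[FKR16] P. Fraigniaud, A. Korman, and Y. Rodeh. Parallel exhaustive search without coordination. In *STOC*, 2016. arXiv:1511.00486.

[FLW22] D. Freund, T. Lykouris, and W. Weng. Efficient decentralized multi-agent learning in asymmetric bipartite queueing systems. arXiv:2206.03324, 2022.

[GJKP04] L. A. Goldberg, M. Jerrum, S. Kannan, and M. Paterson. A bound on the capacity of backoff and acknowledgment-based protocols. *SIAM Journal on Computing*, 33(2):313–331, 2004.

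[GLSS15] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 2015. arXiv:1205.1478.

[GT23] J. Gaitonde and É. Tardos. The price of anarchy of strategic queuing systems. *Journal of the ACM*, 2023.

[JKK21] R. Johari, V. Kamble, and Y. Kanoria. Matching while learning. *Operations Research*, 2021.

[KR17] A. Korman and Y. Rodeh. Parallel search with no coordination. arXiv:1705.05704, 2017.

[KSJS21] S. Krishnasamy, R. Sen, R. Johari, and S. Shakkottai. Learning unknown service rates in queues: A multiarmed bandit approach. *Operations Research*, 69(1):315–330, 2021.

[LP17] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[Mat64] D. Matula. A periodic optimal search. *American Mathematical Monthly*, 1964.

[SBP21] F. Sentenac, E. Boursier, and V. Perchet. Decentralized learning in online queuing systems. In *NeurIPS*, 2021.

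[SGMV17] V. Shah, L. Gulikers, L. Massoulié, and M. Vojnović. Adaptive matching for expert systems with uncertain task types. arXiv:1703.00674, 2017.

## A Omitted proof from Section 2 (Proposition 1)

*Proof of (a).* Add a tagged agent who arrives at a uniformly random slot in $\{1,\ldots,T\}$. List the servers at which the algorithm would try her up to time $T$ if all her trials failed. Given her signal, this list is independent of her hidden rates and her service coins. Extending it by i.i.d. uniform servers therefore defines a plan, whose execution agrees with her actual trials up to time $T$.

If she is unserved at $T$, the extension makes at most $K/\delta$ trials in expectation. By Wald's identity, it makes at most $1/\delta$ in expectation at each server. Each server performs at most $T$ trials by time $T$, so Mecke's formula gives
$$T\rho_j\le T+\mathbb E[N(T)]/\delta\qquad\text{for every }j.$$
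The claim follows because $\rho\le\max_j\rho_j$. ∎

*Proof of (b).* Keep the rounds, epochs, bids, and clean-up of SRB, and change only the search. In each round, an agent requests the next server of her plan in every search slot until she is selected. She is then silent for the rest of the round.

Consider ideal runs that perform one plan step per round. The number of agents at a given server in a given round is Poisson with mean at most $(L+1)(1-\varepsilon)\le L(1-\varepsilon/2)$. Except with probability $HKe^{-L\varepsilon^2/8}\le(KLH)^{-4}$, all these numbers in an epoch are at most $L$.

On this event, induction over rounds shows that every searching agent is selected in each round, so the real and ideal runs coincide. The conclusion of Lemma 2 therefore holds, and the proof of Theorem 1 applies with $\lambda\le K$, up to constant factors: the bound $\lambda(L+1)\le KL$ used there still holds because $\lambda\le(1-\varepsilon)K$. ∎
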